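# A Direct Proof of the Formula for the Clarke Subgradients of a Spectral Function

Claude

*Autonomous unpublished manuscript*

Let $F:\mathbf S(m)\to\overline{\mathbb R}$ be a function on real symmetric matrices that is invariant under orthogonal conjugation, and let $f:\mathbb R^m\to\overline{\mathbb R}$ be its restriction to diagonal matrices. For lower semicontinuous $F$, Ciligot-Travain and Traore expressed the Clarke subgradients of $F$, at any point where $F$ is finite, through those of $f$. We prove their formula directly from the definition of the Clarke tangent cone. The proof uses no other kind of subgradient and does not need lower semicontinuity. Independently, we give a short proof of Lewis's formulas for the Fréchet, limiting and horizon subgradients.

*Keywords:* Spectral function, eigenvalues, Clarke tangent cone, Clarke subgradient, doubly stochastic matrix

*2020 Mathematics Subject Classification:* Primary: 49J52, 15A18. Secondary: 90C31

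## 1. Introduction

This note concerns functions of a symmetric matrix that are determined by its eigenvalues. Such a function is known once it is known on diagonal matrices, and the problem is to recover its subgradients from that restriction.

Write $\mathbf S(m)$ for the real symmetric $m\times m$ matrices, $\mathbf O(m)$ for the orthogonal group, and $O\star X=OX\,{}^tO$. Let $\overline{\mathbb R}=[-\infty,+\infty]$.

**Definition 1.1 (Spectral function).** We call $F:\mathbf S(m)\to\overline{\mathbb R}$ *spectral* when $F(O\star X)=F(X)$ for all $O\in\mathbf O(m)$ and $X\in\mathbf S(m)$.

A vector $x\in\mathbb R^m$ is *ordered* if $x_1\ge\dots\ge x_m$. Let $\lambda(X)$ be the ordered vector of eigenvalues of $X$, and let $\operatorname{diag}x$ be the diagonal matrix with diagonal $x$. Throughout, $F$ is spectral and $f=F\circ\operatorname{diag}$. Thus $f$ is invariant under permutations of the coordinates, and $F=f\circ\lambda$. Put
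$$\operatorname{Trans}_Z=\{O\in\mathbf O(m)\mid Z=O\star\operatorname{diag}\lambda(Z)\}.$$
Our goal, Theorem 5.3, is the following formula for the set $\overline\partial F(Z)$ of Clarke subgradients at a point where $F$ is finite:
$$\overline\partial F(Z)=\operatorname{Trans}_Z\star\operatorname{diag}\overline\partial f(\lambda(Z)).\tag{1}$$

We obtain it by polarity from three facts about Clarke tangent directions to the two epigraphs:

- infinitesimal rotations are tangent for $F$;
- at a diagonal point, the diagonal of a tangent matrix for $F$ is tangent for $f$;
- a tangent vector for $f$ gives a diagonal tangent matrix for $F$.

Beyond elementary linear algebra and real analysis, the only result taken for granted is Birkhoff's theorem on doubly stochastic matrices. The proof of (1) consists of Sections 2, 3 and 5. Section 4 treats the other subgradients and is not used in it.

We now review earlier work. Lewis proved (1) for locally Lipschitz functions [8], [9], and proved its analogues for Fréchet, limiting and horizon subgradients in [9]. Ciligot-Travain and Traore [3, Theorem 5.8] proved (1) for lower semicontinuous functions, in four stages. They compute the Fréchet subgradients using the inverse function theorem, and pass to limiting and horizon subgradients. They then invoke Rockafellar's representation $\overline\partial F=\overline{\operatorname{co}}\,(\partial F+\partial^\infty F)$ from [13]. Finally, they transfer sums and closed convex hulls from vectors to matrices by majorization.

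Drusvyatskiy and Paquette [6] gave a short replacement for the first two stages, based on Moreau envelopes. They point out that the Clarke case requires a separate argument (Remark 4.3 of the arXiv version). The shortest published route to (1) known to us is their argument followed by the last two stages of [3]. The proof below needs none of the four stages.

Analogues of (1) under lower semicontinuity assumptions are known for singular values [11] and for Euclidean Jordan algebras [12]. An abstract framework for such formulas is developed in [2].

Several of our ingredients are borrowed. The closest predecessor in spirit is [8], where the Lipschitz case is treated through generalized directional derivatives. Lemma 2.1 is the usual commutation argument (see [9]), and the distance identity (6) is known (see [5] and [2, Proposition 2.15]). Lemma 3.1 uses the idea of [6] of measuring distances from a point shifted along the subgradient. Lemma 3.2 localizes the classical proof of Lidskii's theorem in [7, II.6.5]. Averaging over sign matrices is a standard device of matrix analysis. What we add is the direct argument on tangent cones that joins these ingredients.

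## 2. Preliminaries and notations

Matrices carry the scalar product $\langle A,B\rangle=\operatorname{Tr}({}^tA\,B)$, and product spaces carry the Euclidean product norm. The adjoint $\operatorname{diag}^*$ of $\operatorname{diag}$ sends a matrix to the vector of its diagonal entries. We write $[A,B]=AB-BA$, $\operatorname{co}$ for the convex hull, and $d_C$ for the distance to a set $C$. The notation $t_n\downarrow0$ means $t_n>0$ and $t_n\to0$.

Let $\mathbf P(m)$ be the group of permutation matrices. A square matrix is *doubly stochastic* if its entries are nonnegative and each row and column sums to $1$. An example is $(O_{ij}^2)$ with $O\in\mathbf O(m)$. *Birkhoff's theorem* [1, II.2.3] states that every doubly stochastic $m\times m$ matrix belongs to $\operatorname{co}\mathbf P(m)$.

A classical consequence is the Hoffman–Wielandt inequality
$$\|\lambda(X)-\lambda(Y)\|\le\|X-Y\|.\tag{2}$$
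Indeed, let $x=\lambda(X)$, $y=\lambda(Y)$, $U\in\operatorname{Trans}_X$, $W\in\operatorname{Trans}_Y$ and $O={}^tUW$. Birkhoff's theorem and the rearrangement inequality give
$$\|X-Y\|^2=\|{}^tU(X-Y)W\|^2=\sum_{i,j}O_{ij}^2(x_i-y_j)^2\ge\min_{P\in\mathbf P(m)}\|x-Py\|^2=\|x-y\|^2.$$

In particular $\lambda$ is continuous, so that
$$X_n\to Z,\quad O_n\in\operatorname{Trans}_{X_n},\quad O_n\to O\quad\Longrightarrow\quad O\in\operatorname{Trans}_Z.\tag{3}$$

**Lemma 2.1.** *Let $Z,V\in\mathbf S(m)$ satisfy $\langle V,[A,Z]\rangle\le0$ for every skew-symmetric $A$. Then $V=O\star\operatorname{diag}v$ for some $O\in\operatorname{Trans}_Z$ and $v\in\mathbb R^m$.*

**Proof.** We have $\langle V,[A,Z]\rangle=\langle[V,Z],A\rangle$. The choice $A=[V,Z]$ shows that $V$ and $Z$ commute. Take for the columns of $O$ a common orthonormal eigenbasis, arranged so that the eigenvalues of $Z$ are ordered. $\square$

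## 3. Two estimates for the eigenvalue map

**Lemma 3.1.** *Let $z,v\in\mathbb R^m$ and $\tau>0$ be such that $z$ and $z+\tau v$ are ordered. Then, for every $W\in\mathbf S(m)$,*
$$\langle\operatorname{diag}v,W\rangle\le\langle v,\lambda(\operatorname{diag}z+W)-z\rangle+\frac{\|W\|^2}{2\tau}.$$

**Proof.** Put $w=\lambda(\operatorname{diag}z+W)-z$. Inequality (2) for $\operatorname{diag}z+W$ and $\operatorname{diag}(z+\tau v)$ gives $\|w-\tau v\|^2\le\|W-\tau\operatorname{diag}v\|^2$. Expand both sides and discard $\|w\|^2$. $\square$

When the ordered vector $z$ has distinct coordinates, the lemma applies to both $v$ and $-v$, for any $v$ and small $\tau$. Hence $\lambda(\operatorname{diag}z+W)=z+\operatorname{diag}^*W+o(\|W\|)$. After conjugation, this is the familiar formula for a matrix $Y$ with simple eigenvalues:
$$\frac{d}{ds}\lambda(Y+sH)\Big|_{s=0}=\operatorname{diag}^*({}^tOHO),\qquad O\in\operatorname{Trans}_Y,\quad H\in\mathbf S(m).\tag{4}$$

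Integrating (4) controls the difference quotients of $\lambda$ near a matrix whose eigenvalues may be multiple.

**Lemma 3.2.** *Let $z,h\in\mathbb R^m$ with $z$ ordered. Set $Z=\operatorname{diag}z$, $H=\operatorname{diag}h$ and*
$$K=\operatorname{co}\{Ph\mid P\in\mathbf P(m),\ Pz=z\}.$$
*If $X_n\to Z$ in $\mathbf S(m)$ and $t_n\downarrow0$, then the vectors*
$$k_n=\frac{\lambda(X_n+t_nH)-\lambda(X_n)}{t_n}$$
*satisfy $d_K(k_n)\to0$.*

**Proof.** For $O\in\mathbf O(m)$ put $g(O)=\operatorname{diag}^*({}^tOHO)$. Then $g(O)=Bh$, where $B$ is the doubly stochastic matrix with entries $B_{ji}=O_{ij}^2$. If $O\in\operatorname{Trans}_Z$, then $OZ=ZO$, so $B_{ji}=0$ whenever $z_i\ne z_j$. Every permutation with positive weight in a Birkhoff decomposition of $B$ therefore fixes $z$. This proves that $g(\operatorname{Trans}_Z)\subset K$.

By (2), moving $X_n$ by at most $t_n^2$ moves $k_n$ by at most $2t_n$. We may therefore assume that $X_n$ has simple eigenvalues. The discriminant of the characteristic polynomial of $X_n+sH$ is then a nonzero polynomial in $s$. So $X_n+sH$ has simple eigenvalues for all but finitely many $s$.

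The curve $\gamma_n(s)=\lambda(X_n+sH)$ is Lipschitz, so $k_n$ is the mean of $\gamma_n'$ over $[0,t_n]$. Since $d_K$ is convex,
$$d_K(k_n)\le\frac1{t_n}\int_0^{t_n}d_K(\gamma_n'(s))\,ds.$$
Choose $s_n\in[0,t_n]$, outside the finite exceptional set, at which the integrand is at least its mean. Choose $O_n\in\operatorname{Trans}_{X_n+s_nH}$. By (4), $d_K(k_n)\le d_K(g(O_n))$.

By (3), every cluster point of $(O_n)$ lies in $\operatorname{Trans}_Z$, where the continuous function $d_K\circ g$ vanishes. As $\mathbf O(m)$ is compact, $d_K(g(O_n))\to0$. $\square$

For $z=0$, $X_n=X/n$ and $t_n=1/n$, the lemma is Lidskii's theorem. Lewis [10] went in the opposite direction and deduced that theorem from nonsmooth analysis.

## 4. Fréchet, limiting and horizon subgradients of a spectral function

In this section and the next, $\mathcal E$ is a Euclidean space and $\varphi:\mathcal E\to\overline{\mathbb R}$ is finite at $x$.

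**Definition 4.1 (Fréchet, limiting and horizon subgradients).** The set $\widehat\partial\varphi(x)$ of *Fréchet subgradients* consists of the $v\in\mathcal E$ such that, for every $\varepsilon>0$,
$$\varphi(x+w)\ge\varphi(x)+\langle v,w\rangle-\varepsilon\|w\|\quad\text{for all sufficiently small }w.$$
Consider the limits of sequences $c_nv_n$, where $v_n\in\widehat\partial\varphi(x_n)$, $x_n\to x$ and $\varphi(x_n)\to\varphi(x)$. Those with $c_n=1$ form the set $\partial\varphi(x)$ of *limiting subgradients*. Those with $c_n\downarrow0$ form the set $\partial^\infty\varphi(x)$ of *horizon subgradients*.

If $\varphi$ is invariant under a linear isometry $G$ of $\mathcal E$, the definition gives $\widehat\partial\varphi(Gx)=G\,\widehat\partial\varphi(x)$.

**Lemma 4.2.** *Let $z,v\in\mathbb R^m$ with $f(z)\in\mathbb R$, and let $O\in\mathbf O(m)$. Then*
$$O\star\operatorname{diag}v\in\widehat\partial F(O\star\operatorname{diag}z)\iff v\in\widehat\partial f(z).$$

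**Proof.** By invariance we may take $O$ to be the identity, and permute the coordinates so that the pairs $(z_i,v_i)$ are lexicographically nonincreasing. Then $z$ and $z+\tau v$ are ordered for some $\tau>0$.

The implication $\Rightarrow$ follows by restriction to diagonal matrices. For the converse, fix $\varepsilon>0$ and put $w=\lambda(\operatorname{diag}z+W)-z$, so that $\|w\|\le\|W\|$ by (2). For small $W$, Lemma 3.1 gives
$$\begin{aligned}F(\operatorname{diag}z+W)-F(\operatorname{diag}z)&=f(z+w)-f(z)\ge\langle v,w\rangle-\varepsilon\|w\|\\&\ge\langle\operatorname{diag}v,W\rangle-\frac{\|W\|^2}{2\tau}-\varepsilon\|W\|\ge\langle\operatorname{diag}v,W\rangle-2\varepsilon\|W\|.\qquad\square\end{aligned}$$

**Theorem 4.3 (Lewis [9]).** *Let $F$ be spectral and $F(Z)\in\mathbb R$. Then*
$$\widehat\partial F(Z)=\operatorname{Trans}_Z\star\operatorname{diag}\widehat\partial f(\lambda(Z)),$$
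*and the same holds with $\partial$ or $\partial^\infty$ in place of $\widehat\partial$.*

**Proof.** For skew-symmetric $A$, the function $F$ is constant along the curve $t\mapsto e^{tA}\star Z$, whose velocity at $0$ is $[A,Z]$. So every $V\in\widehat\partial F(Z)$ satisfies $\langle V,[A,Z]\rangle\le0$. The first formula now follows from Lemmas 2.1 and 4.2.

Let $V=\lim c_nV_n$ be a limiting or horizon subgradient of $F$ at $Z$, with $V_n\in\widehat\partial F(X_n)$ as in Definition 4.1. Write $V_n=O_n\star\operatorname{diag}v_n$ with $O_n\in\operatorname{Trans}_{X_n}$ and $v_n\in\widehat\partial f(\lambda(X_n))$. Along a subsequence, $O_n\to O\in\operatorname{Trans}_Z$ by (3). Then $c_nv_n$ converges to a vector $v$ with $V=O\star\operatorname{diag}v$. Since $\lambda(X_n)\to\lambda(Z)$ and $f(\lambda(X_n))\to f(\lambda(Z))$, this $v$ is a subgradient of the same kind for $f$ at $\lambda(Z)$.

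Conversely, let $v=\lim c_nv_n$ be such a subgradient, with $v_n\in\widehat\partial f(x_n)$ as in Definition 4.1, and let $O\in\operatorname{Trans}_Z$. By Lemma 4.2, the points $O\star\operatorname{diag}x_n$ and the matrices $O\star\operatorname{diag}v_n$ exhibit $O\star\operatorname{diag}v$ as a subgradient of the same kind for $F$ at $Z$. $\square$

## 5. Clarke tangents and Clarke subgradients of a spectral function

Let $C\subset\mathcal E$ and $a\in C$. A vector $u$ belongs to the *Clarke tangent cone* $\widehat T_C(a)$ if, for all $a_n\to a$ in $C$ and all $t_n\downarrow0$, there are $u_n\to u$ with $a_n+t_nu_n\in C$. Equivalently,
$$d_C(a_n+t_nu)=o(t_n)\quad\text{for all }a_n\to a\text{ in }C\text{ and all }t_n\downarrow0.\tag{5}$$

As is well known [4, 2.4], this cone is closed and convex whether or not $C$ is closed. It is closed because $d_C$ is $1$-Lipschitz. To see that the sum of two tangents $u,u'$ is tangent, apply the definition to $u$ at the points $a_n$, and then to $u'$ at the points $a_n+t_nu_n$.

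**Definition 5.1 (Clarke subgradients).** Let $T_\varphi(x)$ be the Clarke tangent cone at $(x,\varphi(x))$ to $\operatorname{epi}\varphi=\{(y,r)\in\mathcal E\times\mathbb R\mid\varphi(y)\le r\}$. We set
$$\overline\partial\varphi(x)=\{v\in\mathcal E\mid\langle v,h\rangle\le\rho\ \text{ for all }(h,\rho)\in T_\varphi(x)\}.$$

The condition says that $(v,-1)$ is a Clarke normal to the epigraph, so this is the definition used in [3].

If $\varphi$ is invariant under a linear isometry $G$, then $(h,\rho)\mapsto(Gh,\rho)$ is a linear isometry preserving $\operatorname{epi}\varphi$. It therefore maps $T_\varphi(x)$ onto $T_\varphi(Gx)$, and $\overline\partial\varphi(Gx)=G\,\overline\partial\varphi(x)$. We refer to these two facts as *invariance*.

The epigraphs of $F$ and $f$ are linked by the identity
$$d_{\operatorname{epi}F}(O\star\operatorname{diag}x,\,r)=d_{\operatorname{epi}f}(x,r)\qquad(O\in\mathbf O(m),\ x\in\mathbb R^m,\ r\in\mathbb R).\tag{6}$$
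To check it, we may assume by symmetry that $O$ is the identity and $x$ is ordered. The isometry $(y,s)\mapsto(\operatorname{diag}y,s)$ sends $\operatorname{epi}f$ into $\operatorname{epi}F$, which gives $\le$. The map $(Y,s)\mapsto(\lambda(Y),s)$ sends $\operatorname{epi}F$ into $\operatorname{epi}f$ and is $1$-Lipschitz by (2), which gives $\ge$.

**Proposition 5.2.** *Let $z$ be ordered with $f(z)\in\mathbb R$, and let $Z=\operatorname{diag}z$.*

*(i) If $(H,\rho)\in T_F(Z)$, then $(\operatorname{diag}^*H,\rho)\in T_f(z)$.*

*(ii) If $(h,\rho)\in T_f(z)$, then $(\operatorname{diag}h,\rho)\in T_F(Z)$.*

**Proof.** (i) Put $h=\operatorname{diag}^*H$. Each of the $2^m$ diagonal matrices $S$ with diagonal entries $\pm1$ satisfies $S\star Z=Z$, so $(S\star H,\rho)\in T_F(Z)$ by invariance. The average of the matrices $S\star H$ is $\operatorname{diag}h$. Hence $(\operatorname{diag}h,\rho)\in T_F(Z)$ by convexity.

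Now let $(x_n,r_n)\to(z,f(z))$ in $\operatorname{epi}f$ and $t_n\downarrow0$. By (6) and (5),
$$d_{\operatorname{epi}f}(x_n+t_nh,\,r_n+t_n\rho)=d_{\operatorname{epi}F}(\operatorname{diag}x_n+t_n\operatorname{diag}h,\,r_n+t_n\rho)=o(t_n).$$

(ii) Let $(X_n,r_n)\to(Z,F(Z))$ in $\operatorname{epi}F$ and $t_n\downarrow0$. Take $H$, $K$ and $k_n$ as in Lemma 3.2. By invariance and convexity, $K\times\{\rho\}\subset T_f(z)$.

It suffices to verify (5) along a subsequence of any given subsequence. Since $K$ is compact, Lemma 3.2 lets us assume that $k_n\to k\in K$. By (6),
$$\begin{aligned}d_{\operatorname{epi}F}(X_n+t_nH,\,r_n+t_n\rho)&=d_{\operatorname{epi}f}(\lambda(X_n)+t_nk_n,\,r_n+t_n\rho)\\&\le d_{\operatorname{epi}f}(\lambda(X_n)+t_nk,\,r_n+t_n\rho)+t_n\|k_n-k\|.\end{aligned}$$
The right-hand side is $o(t_n)$, because $(k,\rho)\in T_f(z)$ and $(\lambda(X_n),r_n)\to(z,f(z))$ in $\operatorname{epi}f$. $\square$

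**Theorem 5.3.** *Let $F:\mathbf S(m)\to\overline{\mathbb R}$ be spectral, not necessarily lower semicontinuous, and let $f=F\circ\operatorname{diag}$. For every $Z\in\mathbf S(m)$ with $F(Z)\in\mathbb R$,*
$$\overline\partial F(Z)=\operatorname{Trans}_Z\star\operatorname{diag}\overline\partial f(\lambda(Z)).$$

**Proof.** Put $z=\lambda(Z)$. If $v\in\overline\partial f(z)$, then Proposition 5.2(i) gives
$$\langle\operatorname{diag}v,H\rangle=\langle v,\operatorname{diag}^*H\rangle\le\rho\quad\text{for all }(H,\rho)\in T_F(\operatorname{diag}z).$$
If $\operatorname{diag}v\in\overline\partial F(\operatorname{diag}z)$, then Proposition 5.2(ii) gives
$$\langle v,h\rangle=\langle\operatorname{diag}v,\operatorname{diag}h\rangle\le\rho\quad\text{for all }(h,\rho)\in T_f(z).$$
These two memberships are therefore equivalent. By invariance, for every $O\in\operatorname{Trans}_Z$,
$$O\star\operatorname{diag}v\in\overline\partial F(Z)\iff v\in\overline\partial f(z).$$

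It remains to show that every $V\in\overline\partial F(Z)$ has the form $O\star\operatorname{diag}v$ with $O\in\operatorname{Trans}_Z$. Let $A$ be skew-symmetric, let $(X_n,r_n)\to(Z,F(Z))$ in $\operatorname{epi}F$, and let $t_n\downarrow0$. The points $(e^{t_nA}\star X_n,r_n)$ lie in $\operatorname{epi}F$, and
$$\frac{e^{t_nA}\star X_n-X_n}{t_n}\longrightarrow[A,Z].$$
Thus $([A,Z],0)\in T_F(Z)$, and so $\langle V,[A,Z]\rangle\le0$. Lemma 2.1 gives the required form of $V$. $\square$

## References

[1] R. Bhatia: Matrix Analysis, Graduate Texts in Mathematics 169, Springer, New York (1997).

[2] H. T. Bùi, M. N. Bùi, C. Clason: Variational analysis in spectral decomposition systems, arXiv:2510.11433.

[3] M. Ciligot-Travain, S. Traore: On subgradients of spectral functions, J. Convex Anal. 9 (2002) 401–414.

[4] F. H. Clarke: Optimization and Nonsmooth Analysis, Wiley, New York (1983).

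[5] A. Daniilidis, A. S. Lewis, J. Malick, H. Sendov: Prox-regularity of spectral functions and spectral sets, J. Convex Anal. 15 (2008) 547–560.

[6] D. Drusvyatskiy, C. Paquette: Variational analysis of spectral functions simplified, J. Convex Anal. 25 (2018) 119–134; arXiv:1506.05170.

[7] T. Kato: Perturbation Theory for Linear Operators, Springer, Berlin (1966).

[8] A. S. Lewis: Derivatives of spectral functions, Math. Oper. Res. 21 (1996) 576–588.

[9] A. S. Lewis: Nonsmooth analysis of eigenvalues, Math. Programming 84 (1999) 1–24.

[10] A. S. Lewis: Lidskii's theorem via nonsmooth analysis, SIAM J. Matrix Anal. Appl. 21 (1999) 379–381.

[11] A. S. Lewis, H. S. Sendov: Nonsmooth analysis of singular values. Part II: Applications, Set-Valued Anal. 13 (2005) 243–264.

[12] B. F. Lourenço, A. Takeda: Generalized subdifferentials of spectral functions over Euclidean Jordan algebras, SIAM J. Optim. 30 (2020) 3387–3414; arXiv:1902.05270.

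[13] R. T. Rockafellar: Proximal subgradients, marginal values, and augmented Lagrangians in nonconvex optimization, Math. Oper. Res. 6 (1981) 424–436.
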